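# Langevin sampling with discrete noise converges in total variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Yokoi and Sato interpreted stochastic gradient descent (SGD) and stochastic gradient Langevin dynamics (SGLD) as a skewed Euler–Maruyama scheme, whose noise only needs the correct mean and covariance. Their guarantee concerns smooth test functions over a finite time. When the noise takes finitely many values, it is not even clear that the stationary law has a density. We prove that it does for almost every small stepsize, in every dimension and for non-convex losses. The iterates converge to it in total variation, and it has a complete expansion around the invariant density of the Itô process. Unless the loss separates a coordinate up to a quadratic term, this holds for every small stepsize. For Langevin sampling, the total variation bias has order exactly 1/2 with skewed noise and exactly 1 otherwise.

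## 1 Introduction

A Bayesian sampler should give nearly the posterior probability to every event. Yokoi and Sato (2019) replaced the Gaussian increments of the Euler–Maruyama (EM) scheme by noise with two prescribed moments. They proposed Langevin samplers driven by two-point noise and used the scheme to interpret SGD. Their histograms match the target densities, but weak approximation cannot distinguish a density from a law carried by a null set.

With finitely many noise values, the scheme is an iterated function system. Its transition law is atomic, and each realization compresses an initial density into finer and finer structure. The usual total variation arguments are then unavailable. Even for a one-dimensional Gaussian target and a fair coin, the stationary law is a Bernoulli convolution, whose absolute continuity is a classical problem.

We show that this fine structure cancels on averaging over the noise. To our knowledge, this is the first long-time total variation guarantee for a Langevin sampler with finitely supported noise and a general non-Gaussian target.

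**Table 1: Guarantees for the Langevin scheme**

| | Noise | Metric | Horizon | Order |
|---|---|---|---|---|
| Yokoi and Sato (2019) | May be discrete | Smooth test functions | Finite | At least 1/2 |
| This paper | Bounded, skewed | Total variation | Infinite | Exactly 1/2 |
| This paper | Bounded, zero third moments | Total variation | Infinite | Exactly 1 |

The results are arranged as follows.

- Section 2 gives a stationary density, exponential convergence to it, and an expansion of every order.
- Section 3 determines the exact order of the skewed and simplified Langevin samplers.
- Section 4 justifies the Gaussian approximation of SGD in total variation.

## 2 Numerical scheme in total variation

Put $s=\sqrt\epsilon$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. For independent copies $\omega_k$ of a random index $\omega$, consider the chain in $\mathbb R^d$
$$
x_{k+1}=F_{s,\omega_{k+1}}(x_k),\qquad F_{s,\omega}(x)=x+s\,b_\omega+s^2a_\omega(s,x). \tag{1}
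$$

**Assumption 1.** The following hold uniformly in $\omega$ and $s\in[0,1]$.

1. The vector $b_\omega$ is bounded, with mean zero and covariance $\Sigma\succ0$.
2. The map $a_\omega$ is smooth. It and each of its derivatives grow at most polynomially in $x$. Each $x$-derivative of positive order is bounded, and $|s\partial_sa_\omega|+|s\partial_sD_xa_\omega|\le C\langle x\rangle$.
3. We have $\mathbb E a_\omega(0,x)=-\nabla U(x)$, where $\nabla^2U\succeq\alpha I$ outside a ball for some $\alpha>0$. Also $x\cdot\mathbb Ea_\omega(s,x)\le-c|x|^2+C$ for some $c>0$.

The index may take finitely many values, and $U$ may have many local minima. We write $Pu=\mathbb E(F_{s,\omega})_*u$ for the action of one step on measures or densities.

### 2.1 Review: weak approximation

On bounded time intervals, (1) converges in law to the Itô process
$$
dX_t=-\nabla U(X_t)\,dt+\Sigma^{1/2}dW_t. \tag{2}
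$$
Let $\pi$ be its invariant density. If $\Sigma=2I$, then $\pi\propto e^{-U}$. We need no formula for $\pi$ in the anisotropic case.

If $x_0$ is deterministic and the noise is finitely supported, every $x_k$ is at total variation distance 1 from $\pi$. We therefore start from a law with a density, such as a Gaussian.

### 2.2 Proposal: approximation of densities

**Definition 1.** The potential $U$ is *non-separable* if the matrices $\nabla^2U(x)-\nabla^2U(0)$, $x\in\mathbb R^d$, have no common eigenvector.

Equivalently, there are no orthonormal coordinates in which $U$ is a quadratic plus $U_1(x^1)+U_2(x^2,\dots,x^d)$.

Fix a sufficiently large integer $m$ and put $\|u\|=\|\langle x\rangle^mu\|_{L^2}$. This norm controls the $L^1$ norm, and hence total variation.

**Theorem 1.** *Under Assumption 1 there are $\epsilon_0,c>0$, Schwartz functions $\pi_0=\pi,\pi_1,\pi_2,\dots$, and stationary laws $\mu_\epsilon$ of (1), for $0<\epsilon<\epsilon_0$, with the following properties.*

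1. *For every $\epsilon<\epsilon_0$ and every probability density $\nu$, the laws $P^k\nu$ converge weakly to $\mu_\epsilon$.*
2. *For almost every $\epsilon<\epsilon_0$, the law $\mu_\epsilon$ has a square-integrable density, and $P^k\nu\to\mu_\epsilon$ in total variation for every probability density $\nu$.*
3. *For each probability density $\nu$ with $\|\nu\|<\infty$ and each $N\ge0$, there is a function $D(\epsilon)\in[0,\infty]$ with $\sup_{t<\epsilon_0}t^{-1}\int_0^tD^2\,d\epsilon<\infty$ such that, for all $k\ge0$,*
$$
\|P^k\nu-\mu_\epsilon\|\le D(\epsilon)e^{-ck\epsilon},\qquad
\Big\|\mu_\epsilon-\sum_{j=0}^N\epsilon^{j/2}\pi_j\Big\|\le D(\epsilon)\,\epsilon^{(N+1)/2}. \tag{3}
$$
4. *If $U$ is non-separable, part 2 holds for every $\epsilon<\epsilon_0$, and $D$ can be taken constant.*

*Proof.* See Appendix A. ∎

The proof treats the stepsize as an additional coordinate. An oscillation of the density can survive only if all realizations of the noise transport it in the same way. We show that such an oscillation must be purely in the stepsize direction. A separate estimate, which compares nearby stepsizes in a negative Sobolev norm, excludes that direction.

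### 2.3 Example

Consider Bayesian logistic regression with a Gaussian prior and $d\ge2$. Suppose the covariates $z_i$ are pairwise non-parallel and span $\mathbb R^d$, and none is orthogonal to all the others. The Hessian differences span the matrices $z_iz_i^\top$, which have no common eigenvector. Every small stepsize is therefore covered.

For $d=1$, $U=x^2/2$ and a fair coin, $\mu_\epsilon$ is a rescaled law of $\sum_k\pm(1-\epsilon)^k$. Removing "almost" from part 2 would show that all Bernoulli convolutions with parameter near 1 are absolutely continuous. We do not settle that question.

## 3 Bayesian sampling by weak schemes

**Assumption 2.** The losses $\ell_\omega$ are smooth. Each derivative of order at least two is bounded uniformly in $\omega$ and $x$, and $\nabla\ell_\omega(0)$ is bounded. We put $L=\mathbb E\ell_\omega$.

### 3.1 Review: skewed and simplified samplers

Let $\xi$ be bounded and independent of $\omega$, with $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=I$. Consider
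$$
\theta_{k+1}=\theta_k-\epsilon\nabla\ell_{\omega_{k+1}}(\theta_k)+\sqrt{2\epsilon}\,\xi_{k+1}. \tag{4}
$$
This is SGLD with general injected noise. With $\ell_\omega=L$ it is the skewed sampler of Yokoi and Sato. Their simplified sampler also has zero third moments.

### 3.2 Proposal: exact order in total variation

Call a set $\mathcal E$ of stepsizes *thin* if $|\mathcal E\cap(0,t)|=O(t^n)$ as $t\to0$ for every $n$.

**Corollary 1.** *Let Assumption 2 hold, with $L$ strongly convex outside a ball. Theorem 1 applies to (4), with $\pi\propto e^{-L}$. As $\epsilon\to0$ outside a thin set,*
$$
d_{\rm TV}(\mu_\epsilon,\pi)=
\begin{cases}
\kappa\,\epsilon^{1/2}+O(\epsilon),&\mathbb E\xi^{\otimes3}\ne0,\\
\kappa\,\epsilon+O(\epsilon^{3/2}),&\mathbb E\xi^{\otimes3}=0,
\end{cases}
$$
*with $\kappa>0$ in both cases. No exceptional set is needed if $L$ is non-separable.*

*Proof.* See Appendix B. ∎

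For a fixed non-separable posterior and a Gaussian start, fair coins therefore reach total variation accuracy $\delta$ in $O(\delta^{-1}\log(1/\delta))$ steps. This accuracy persists at all later times.

### 3.3 Example

The skewed noise used by Yokoi and Sato equals $\sqrt{3/2}$ with probability $0.4$ and $-\sqrt{2/3}$ otherwise. Its third moment is $1/\sqrt6$. For the standard Gaussian target, the equation for $\pi_1$ in Appendix B gives
$$
\pi_1(x)=\frac{x^3-3x}{9\sqrt3}\,\pi(x).
$$
This leading error is invisible to the mean and the variance.

## 4 Interpretation of SGD

### 4.1 Review: SGD as an Ornstein–Uhlenbeck process

Consider $\theta_{k+1}=\theta_k-\epsilon\nabla\ell_{\omega_{k+1}}(\theta_k)$, where $L$ is strongly convex with minimizer $\theta_*$. Put $H=\nabla^2L(\theta_*)$ and $\Sigma=\operatorname{Cov}\nabla\ell_\omega(\theta_*)$. Mandt et al. (2017) model the stationary law by $\mathcal N(\theta_*,\epsilon\Gamma)$, where $H\Gamma+\Gamma H=\Sigma$, assuming Gaussian noise and a quadratic loss.

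### 4.2 Proposal: SGD on a finite dataset

**Corollary 2.** *Let Assumption 2 hold, with $L$ strongly convex and $\Sigma\succ0$. Theorem 1 applies to $x_k=(\theta_k-\theta_*)/\sqrt\epsilon$, with $\pi=\mathcal N(0,\Gamma)$. In particular, the unique stationary law of SGD has a density for almost every small $\epsilon$. Outside a thin set, it is within $O(\sqrt\epsilon)$ of $\mathcal N(\theta_*,\epsilon\Gamma)$ in total variation.*

*Proof.* See Appendix B. ∎

### 4.3 Related work

Total variation bounds for Gaussian Langevin samplers are standard (Durmus and Moulines, 2017). Results for other increments require a density or a Doeblin condition on the noise (Konakov and Mammen, 2000; Bally and Rey, 2016; Rey, 2024). Wasserstein bounds allow discrete noise (Cheng et al., 2020; Wang et al., 2026; Seo, 2026), but do not imply absolute continuity. Expansions against smooth test functions go back to Talay and Tubaro (1990).

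Shirokoff and Zaleski (2024) study SGD as an iterated function system and point out that it includes Bernoulli convolutions. Absolute continuity for typical parameters is known for these (Erdős, 1940; Solomyak, 1995), for other self-similar families (Shmerkin and Solomyak, 2016), and for nonlinear systems on the line under transversality (Bárány et al., 2022). Our maps need not be contracting or conformal, and we assume no transversality.

The proof borrows several ideas. Lemma 3 uses the non-random filtration of Furstenberg and Kifer (1983). The symbol estimate in Proposition 1 adapts the approach of DeWitt and Dolgopyat (2025) for volume-preserving maps, and its perturbation step follows Keller and Liverani (1999). Obtaining strict contraction from the absence of an invariant measure on directions goes back to Furstenberg (1963).

## 5 Conclusion

Bounded noise with the correct mean and covariance suffices for posterior sampling in total variation, and its third moments determine the order of the bias. Our constants come from compactness arguments and are not explicit in the dimension. We have not treated state-dependent limiting diffusion matrices or unbounded Hessians.

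## Appendix A. Proof of Theorem 1

### A.1 Preliminaries

Write $\|u\|_{\sigma,m}=\|\langle x\rangle^mu\|_{H^\sigma}$, and call $u$ *centered* if $\int u=0$. For large $m$ and $|\sigma|\le1$, the integral is a continuous functional in this norm. Let $\chi_R=\chi(\cdot/R)$, $R\ge1$, be a smooth cutoff equal to 1 on the ball $B_R$ and supported in $B_{2R}$.

Constants never depend on $s$. They depend on a time horizon $T$ only when written $C_T$. The meaning of "small $s$" may depend on everything fixed before it.

Let $S_t$ and $\mathcal L$ be the semigroup and generator of (2). The transition densities are smooth and positive. Harris' theorem (see Mattingly et al., 2002) and the formula of Elworthy and Li (1994) give, for $q\ge1$,
$$
|S_t\psi-\pi(\psi)|\le C_qe^{-c_qt}\langle x\rangle^q\ \text{ if }|\psi|\le\langle x\rangle^q,
\qquad |\nabla S_1\psi|^2\le CS_1(\psi^2). \tag{5}
$$

For a centered Schwartz function $g$, the function $u=-\int_0^\infty S_t^*g\,dt$ is a centered solution of $\mathcal L^*u=g$. By (5), it has all absolute moments. Interior elliptic estimates on balls of radius $\langle x\rangle^{-1}$ lose only powers of $\langle x\rangle$, so $u$ is Schwartz. The same argument shows that $\pi$ is Schwartz.

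For small $s$, each $F_{s,\omega}$ is a diffeomorphism. Its inverse $G$ has polynomially bounded derivatives in $(s,y)$, and $\langle G(y)\rangle\ge c\langle y\rangle$. Hence $s\mapsto Pu=\mathbb E[u(G)\det DG]$ is smooth into Schwartz space when $u$ is Schwartz. Its Taylor series is
$$
Pu\sim u+s^2\mathcal L^*u+\sum_{i\ge3}s^i\mathcal A_iu. \tag{6}
$$
Each $\mathcal A_iu$ is centered, because $P$ preserves mass. We can thus define centered Schwartz functions $\pi_j$, $j\ge1$, by
$$
\mathcal L^*\pi_j=-\sum_{i=3}^{j+2}\mathcal A_i\pi_{j+2-i}.
$$
Put $\pi^{(N)}=\sum_{j\le N}s^j\pi_j$ and $r_N=P\pi^{(N)}-\pi^{(N)}$. Then $r_N$ is centered and
$$
\|r_N\|+\|s\partial_sr_N\|\le C_Ns^{N+3}. \tag{7}
$$

Let $\Phi_{s,n}=F_{s,\omega_n}\circ\dots\circ F_{s,\omega_1}$, so that $P^nu=\mathbb E(\Phi_{s,n})_*u$.

**Lemma 1.** *Let $\Phi=\Phi_{s,n}$ and $t=ns^2\le T$, with $s$ small.*

1. *We have $\|(D\Phi)^{\pm1}\|\le e^{\Lambda t}$ for a fixed $\Lambda$. Each higher $x$-derivative of $\Phi$ is bounded by some $C_T$.*
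2. *For $q\ge2$, we have $\mathbb E\langle\Phi(x)\rangle^q\le e^{-cqt}\langle x\rangle^q+C_q$, with $c$ independent of $q$.*
3. *There is a random variable $Z$, with every moment bounded uniformly in $s$, such that*
$$
(\langle\Phi(x)\rangle/\langle x\rangle)^{\pm1}\le Z,\qquad |s\partial_s\Phi|+|s\partial_sD\Phi|\le Z\langle x\rangle.
$$
4. *If $s\to0$ and $ns^2\to t$, the map $(\tau,x)\mapsto\Phi_{se^\tau,n}(x)$ converges in law in $C^\infty_{\rm loc}$ to the time-$t$ flow of*
$$
dX=-e^{2\tau}\nabla U(X)\,dt+e^\tau\Sigma^{1/2}dW. \tag{8}
$$

*Proof.* Part 1 follows from $DF=I+O(s^2)$ and the chain rule. For part 2, Taylor's formula gives
$$
\mathbb E\langle F(x)\rangle^q\le\langle x\rangle^q+qs^2\langle x\rangle^{q-2}x\cdot\mathbb Ea_\omega+C_q\big(s^2\langle x\rangle^{q-2}+s^4\langle x\rangle^q\big).
$$
By Assumption 1, this is at most $(1-cqs^2)\langle x\rangle^q+C_qs^2$, and we iterate.

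Put $w_k=s\sum_{i\le k}b_{\omega_i}$. The increments of $\Phi_{s,k}-w_k$ are $s^2a_{\omega_{k+1}}(s,\Phi_{s,k})$. Apply Gronwall's inequality to this recursion and its derivatives. Together with part 1, this proves part 3 with $Z=C_T(1+\max_{k\le n}|w_k|)$. It also bounds every $(\tau,x)$-derivative on compact sets by a polynomial in $Z$, which gives tightness in $C^\infty_{\rm loc}$.

The terms $s^2(a_\omega-\mathbb Ea_\omega)$ sum to a martingale of variance $O(s^2)$. Donsker's theorem and Gronwall's inequality now identify the limit as (8). ∎

In particular, $P^n$ has norm at most $C_T$ for $\|\cdot\|_{\sigma,m}$ when $|\sigma|\le1$ and $ns^2\le T$. The next bounds have constants independent of $T$.

**Lemma 2.** *Let $m$ be large and put $p=\langle x\rangle^{-2m}$. For every $T$ there is $R$ such that, for small $s$, $t=ns^2\le T$ and $\sigma\in[-1,0]$,*
$$
P^np\le Cp,\qquad\|P^nu\|\le C\|u\|, \tag{9}
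$$
$$
\|P^n((1-\chi_R)u)\|_{\sigma,m}\le Ce^{-t}\|u\|_{\sigma,m}. \tag{10}
$$

*Proof.* Expanding $p(G)\det DG$ gives
$$
\frac{Pp}{p}(y)\le1+s^2\Big(C'+2m\frac{y\cdot\mathbb Ea_\omega(s,y)}{\langle y\rangle^2}+\frac{C_m}{\langle y\rangle^2}\Big)+C_ms^3,
$$
with $C'$ independent of $m$. For large $m$ it follows that $Pp\le(1-s^2)p+C_1s^2\pi$. By (6), $P\pi\le\pi+C_2s^3p$.

Iterating yields $P^np\le\alpha_np+\beta_n\pi$, where $C_1\alpha_n+\beta_n$ grows by a factor of at most $1+C_1C_2s^3$ per step. Since $\pi\le Cp$, we get $P^np\le Cp$ once $sT$ is small. Cauchy–Schwarz gives $|P^nu|^2\le(P^np)\,P^n(u^2/p)$. Dividing by $p$ and integrating completes (9).

After conjugation by $\langle x\rangle^m$, the adjoint of the operator in (10) is
$$
\psi\mapsto\mathbb E[g\cdot(\psi\circ\Phi)],\qquad g=(1-\chi_R)(\langle\Phi\rangle/\langle x\rangle)^m.
$$
By pointwise Cauchy–Schwarz and Lemma 1, its norms on $L^2$ and $H^1$ are at most
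$$
Ce^{(d/2+1)\Lambda t}\sup_x\big(\mathbb E[g^2+|\nabla g|^2]\big)^{1/2}
\le Ce^{(d/2+2)\Lambda t}\big(e^{-c(m-1)t}+R^{-1}\big).
$$
Choose $m$ large, then $R$ large in terms of $T$, and interpolate. ∎

We fix $m>d+3$ such that Lemma 2 holds for both $m$ and $m-1$.

### A.2 Growth of frequencies

The flow of (2) moves a frequency $\eta$ to $M_t\eta$, where $M_t=(D_xX_t)^{-\top}$ solves $\dot M_t=\nabla^2U(X_t)M_t$.

**Lemma 3.** *There is $\vartheta\in(0,1/2)$ such that $\mathbb E_x|M_t\eta|^{-2\vartheta}\le Ce^{-ct}$ for all $x$, all unit vectors $\eta$ and all $t\ge0$.*

*Proof.* It suffices to find $T$ with $\inf_{x,\eta}\mathbb E_x\log|M_T\eta|>0$. The logarithm is bounded, so a small $\vartheta$ then gives $\sup\mathbb E_x|M_T\eta|^{-2\vartheta}<1$, and the Markov property finishes the proof.

Suppose there is no such $T$. With $\eta_t=M_t\eta/|M_t\eta|$ and $h(x,\eta)=\eta\cdot\nabla^2U(x)\eta$, we have
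$$
\log|M_T\eta|=\int_0^Th(X_t,\eta_t)\,dt.
$$
For each integer $T$, choose a starting point for which this has expectation at most 1. Let $\lambda$ be a vague limit of the normalized mean occupation measures of $(X_t,\eta_t)$. The semigroup preserves continuous functions vanishing at infinity, so $\lambda$ is invariant. Since $h\ge\alpha$ outside a compact set,
$$
\int h\,d\lambda+\alpha(1-|\lambda|)\le0.
$$
Thus $\lambda\ne0$, and some ergodic invariant probability measure gives $h$ a nonpositive mean. Its first marginal is $\pi$. By the ergodic theorem, the subspace
$$
E(x)=\{\eta:\ \limsup_{t\to\infty}t^{-1}\log|M_t\eta|\le0\quad\mathbb P_x\text{-a.s.}\}
$$
is nonzero for almost every $x$.

The Markov property gives $M_tE(X_0)\subset E(X_t)$. Under stationarity the two dimensions have the same law, so equality holds. Now $\|M_t-I\|\le Ct$ for $t\le1$, and $(X_0,X_t)$ has a positive density. Hence $E(x)$ and $E(y)$ are at distance at most $Ct$ for almost every $(x,y)$. Letting $t\to0$ shows that $E(x)$ is almost everywhere a fixed subspace $E$.

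It follows that every $\nabla^2U(x)$ preserves $E$, so $U(x)=U_1(x_E)+U_2(x_{E^\perp})$. The projection of $X$ onto $E$ is then an elliptic diffusion with drift $-\nabla U_1$. Let $\Sigma_E$ be its diffusion matrix and $\pi_E$ its invariant density. Multiply its stationary Fokker–Planck equation by $\log(\pi_E+\delta)$, integrate, and let $\delta\to0$. This gives
$$
\int\Delta U_1\,\pi_E=\frac12\int\frac{\nabla\pi_E\cdot\Sigma_E\nabla\pi_E}{\pi_E}>0.
$$
Since $\log\det(M_t|_E)=\int_0^t\Delta U_1\,dr$ along the path, this determinant grows exponentially. That contradicts the definition of $E$. ∎

### A.3 Contraction in a negative Sobolev norm

**Proposition 1.** *For small $s$, all $n$ and all centered $u$,*
$$
\|P^nu\|_{-\vartheta,m}\le Ce^{-cns^2}\|u\|_{-\vartheta,m}.
$$
*The same holds with $m-1$ in place of $m$.*

*Proof.* Take $n=\lceil T/s^2\rceil$, and write $Q=P^n$ and $\Phi=\Phi_{s,n}$. Choose $R$ from Lemma 2 for the horizon $T+1$. Put
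$$
v=\langle x\rangle^m\chi_Ru,\quad g=(\langle\Phi\rangle/\langle x\rangle)^m,\quad
\varrho=\Phi_*p/p,\quad \mathcal J=(1-\Delta)^{-\vartheta/2}.
$$
By (9), $\mathbb E\varrho\le C$. Pointwise Cauchy–Schwarz gives
$$
\|Q\chi_Ru\|_{-\vartheta,m}^2=\|\mathbb E\,\mathcal J\Phi_*(gv)\|_{L^2}^2\le C(\mathcal Bv,v)_{L^2},
\qquad \mathcal B=\mathbb E[g\,\Phi^*\mathcal J\varrho^{-1}\mathcal J\Phi_*\,g],
$$
where $\Phi^*$ denotes composition with $\Phi$.

By the rules for products and changes of variables (Hörmander, 1985, §18.1), $\mathcal B$ is a pseudodifferential operator of order $-2\vartheta$. Its symbol seminorms are bounded uniformly in $s$: all derivatives of $D\Phi$ are bounded, and those of $g$ and $\varrho^{-1}$ are bounded by polynomials in $Z$. Since $\varrho\circ\Phi=g^2/\det D\Phi$, the weights cancel and the principal symbol is
$$
\mathbb E|D\Phi(x)^{-\top}\eta|^{-2\vartheta}.
$$
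By Lemmas 1 and 3, this is at most $Ce^{-cT}|\eta|^{-2\vartheta}$ on $B_{3R}$ for small $s$. Gårding's inequality yields
$$
(\mathcal Bv,v)_{L^2}\le Ce^{-cT}\|v\|_{H^{-\vartheta}}^2+C_T\|v\|_{H^{-d}}^2.
$$
Combine this with (10) and fix $T$ large. We obtain
$$
\|Qu\|_{-\vartheta,m}\le\tfrac12\|u\|_{-\vartheta,m}+C_T\|\chi_Ru\|_{H^{-d}}. \tag{11}
$$

Let $\delta_j=\limsup_{s\to0}\sup_u\|\chi_RQ^ju\|_{H^{-d}}$, where $u$ ranges over centered elements of the unit ball of $\|\cdot\|_{-\vartheta,m}$. We claim that $\delta_j\to0$.

For $\psi\in C_c^\infty$, Lemma 1 and dominated convergence give $\mathbb E\psi\circ\Phi_{s,jn}\to S_{jT}\psi$ in the norm $\|\langle x\rangle^{-m}\cdot\|_{H^1}$. Thus $u_s\rightharpoonup u$ implies $Q^ju_s\rightharpoonup S_{jT}^*u$. By Rellich's theorem, $\delta_j\le\sup_u\|\chi_RS_{jT}^*u\|_{H^{-d}}$. Moreover, $H^d\subset L^\infty$, and for $t\ge1$ the bounds (5) give
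$$
|S_t\psi-\pi(\psi)|+|\nabla S_t\psi|\le Ce^{-ct}\langle x\rangle\|\psi\|_\infty.
$$
The claim follows by duality.

Let $\gamma_j$ be the upper limit, as $s\to0$, of the norm of $Q^j$ on centered elements. By (11), $\gamma_{j+1}\le\gamma_j/2+C_T\delta_j$, so $\gamma_j\to0$. Hence a fixed power of $Q$ has norm at most $1/2$ for all small $s$. Iteration proves the proposition. ∎

### A.4 Oscillations that survive the noise

We use microlocal defect measures (Tartar, 1990; Gérard, 1991). If $u_j\rightharpoonup0$ in $L^2_{\rm loc}$, a subsequence has a nonnegative Radon measure $\mathfrak m$ on pairs $(z,\zeta)$ of a point and a unit frequency, such that
$$
(\mathcal Bu_j,u_j)\to\int\sigma\,d\mathfrak m.
$$
Here $\mathcal B$ is any classical pseudodifferential operator of order zero with compactly supported kernel, and $\sigma$ is its principal symbol. The convergence $u_j\to0$ is locally strong exactly when $\mathfrak m=0$.

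If diffeomorphisms $\Psi_j$ and their inverses converge to $\Psi$ and $\Psi^{-1}$ in $C^\infty_{\rm loc}$, then $u_j\circ\Psi_j^{-1}$ has the measure $\Psi_\sharp\mathfrak m$ given by
$$
\int\sigma\,d\Psi_\sharp\mathfrak m=\int\sigma(\Psi z,D\Psi^{-\top}\zeta)\,|\det D\Psi|\,d\mathfrak m. \tag{12}
$$
This is the change-of-variables rule for symbols, with $\sigma$ homogeneous of degree zero. The remainders are bounded operators of order $-1$, uniformly in $j$, and vanish in the limit.

We work with $z=(\tau,x)\in I\times\mathbb R^d$, where $I=(-3,3)$, and write $\zeta=(\zeta_0,\eta)$.

**Lemma 4.** *Let $s_j\to0$, $n_js_j^2\to1$ and $\Psi_j(\tau,x)=(\tau,\Phi_{s_je^\tau,n_j}(x))$. Let $u_j,u_j'$ be deterministic functions, bounded in $L^2_{\rm loc}$ and supported in $|\tau|\le1$. Suppose that $u_j\rightharpoonup0$ and, for every ball $B$,*
$$
\mathbb E\|u_j-u_j'\circ\Psi_j\|_{L^2(I\times B)}^2\to0.
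$$
*Then every defect measure of $(u_j)$ is carried by $\{\eta=0\}$.*

*In the same statement without the variable $\tau$, every defect measure vanishes if $U$ is non-separable.*

*Proof.* Use the Skorokhod representation and pass to a subsequence. Almost surely, $\Psi_j$ converges to the time-one map $\Psi$ of (8), and $u_j-u_j'\circ\Psi_j\to0$ in $L^2_{\rm loc}$. Thus $u_j'\rightharpoonup0$, and the two defect measures satisfy $\Psi_\sharp\mathfrak m=\mathfrak m'$ almost surely.

Change coordinates to $y=e^{-\tau}x$, which preserves the set $\{\eta=0\}$. Equation (8) becomes
$$
y_t=y+\int_0^tv(\tau,y_r)\,dr+w_t,\qquad v(\tau,y)=-e^\tau\nabla U(e^\tau y),\quad w=\Sigma^{1/2}W.
$$
The time-one map is continuous in $C^\infty_{\rm loc}$ under bounded pointwise convergence of $w$. Wiener measure has full support. Hence $\Psi_\sharp\mathfrak m=\mathfrak m'$ holds for every continuous path starting at zero, and then for every step path $w=h\mathbf 1_{(r,1]}$ with $0\le r<1$.

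For a step path, $\Psi=\psi_{1-r}\circ\mathsf T_h\circ\psi_r$, where $\psi$ is the flow of $(0,v)$ and $\mathsf T_h$ translates $y$ by $h$. Comparison with $h=0$ shows that $(\psi_r)_\sharp\mathfrak m$ is translation invariant in $y$ for every $r\in[0,1)$. In particular, $\mathfrak m=dy\otimes\mathfrak n(d\tau,d\zeta)$ for a finite measure $\mathfrak n$.

Test $(\psi_r)_\sharp\mathfrak m$ against $\beta(y)\gamma(\tau,\zeta)$, where $\beta\in C_c^\infty$ has integral zero and $\gamma$ is smooth. The result is zero for all $r$. Differentiate (12) at $r=0$. The term $\operatorname{div}_y(\beta v)\gamma$ integrates to zero, leaving
$$
\int\beta(y)\int\mathcal G_y\gamma\,d\mathfrak n\,dy=0.
$$
Here $\mathcal G_y$ fixes $\tau$ and acts on the frequency sphere through the linear system
$$
\dot\eta=e^{2\tau}\nabla^2U(x)\eta,\qquad
\dot\zeta_0=e^\tau\big(\nabla U(x)+\nabla^2U(x)x\big)\cdot\eta,\qquad x=e^\tau y. \tag{13}
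$$
So $\int\mathcal G_y\gamma\,d\mathfrak n$ does not depend on $y$. This means that $\mathfrak n$ is invariant under the flow of $\mathcal G_y-\mathcal G_0$ for every $y$.

The matrix of this difference is block triangular, with a zero block and a symmetric block on the diagonal. Its spectrum is real, so every orbit on the sphere converges to an eigenvector. By Poincaré recurrence, $\mathfrak n$ is carried by eigenvectors. Using rational $y$ and continuity, for $\mathfrak n$-almost every $(\tau,\zeta)$ the vector $\zeta$ is an eigenvector for all $y$ simultaneously.

Suppose such a vector has $\eta\ne0$, and rescale it so that $|\eta|=1$. Take $x=r\eta$ and $f(r)=U(r\eta)$. The first equation in (13) shows that the eigenvalue is $e^{2\tau}(f''(r)-f''(0))$. The second then gives
$$
f'(r)+rf''(r)-f'(0)=e^\tau\zeta_0\,(f''(r)-f''(0)).
$$
Thus $(r-e^\tau\zeta_0)f'(r)$ is affine in $r$, and $f'$ is bounded as $r\to\infty$. This contradicts strong convexity outside a ball.

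Without $\tau$, the same argument makes $\eta$ a common eigenvector of all $\nabla^2U(x)-\nabla^2U(0)$. This proves the last assertion. ∎

### A.5 Contraction in $L^2$

Fix a small $s_0$ and let $s=s_0e^\tau$. Consider measurable families $f=(f_\tau)$ of centered functions with $f_\tau=0$ for $|\tau|>1$. Define
$$
|f|_0^2=\int\|f_\tau\|^2d\tau,\qquad
[f]^2=\iint_{|h|\le1}\frac{\|f_{\tau+h}-f_\tau\|_{-\vartheta,m-1}^2}{|h|^{1+2\vartheta}}\,dh\,d\tau,\qquad |f|_1=|f|_0+[f].
$$

**Proposition 2.** *For small $s_0$, with $P$ taken at $s=s_0e^\tau$,*
$$
\int\sup_{n\ge0}e^{2cns^2}\|P^nf_\tau\|^2\,d\tau\le C|f|_1^2. \tag{14}
$$
*If $U$ is non-separable, then $\|P^nu\|\le Ce^{-cns^2}\|u\|$ for every small $s$ and every centered $u$.*

*Proof.* Put $n_0=\lceil s_0^{-2}\rceil$. Let $Q_\tau=P^{n_0}$ at $s=s_0e^\tau$, and let $(Qf)_\tau=Q_\tau f_\tau$.

*Step 1: dependence on the stepsize.* We have $\partial_\tau\Phi_*u=-\operatorname{div}\Phi_*(u\,\partial_\tau\Phi)$. Lemma 1 therefore gives
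$$
\|(Q_{\tau+h}-Q_\tau)u\|_{-\vartheta,m-1}\le C\min\big(\|u\|_{-\vartheta,m},\ |h|\,\|u\|_{1-\vartheta,m}\big).
$$
Split $\langle x\rangle^mu$ at frequency $1/|h|$. Apply the first bound to the high frequencies and the second to the low ones. Since
$$
\langle\eta\rangle^{-2\vartheta}\int_{-1}^1\min(1,h^2\langle\eta\rangle^2)\,|h|^{-1-2\vartheta}dh\le C,
$$
we obtain
$$
\int_{-1}^1\|(Q_{\tau+h}-Q_\tau)u\|_{-\vartheta,m-1}^2\,|h|^{-1-2\vartheta}dh\le C\|u\|^2.
$$
For $\tau'=\tau+h$, telescope:
$$
Q_{\tau'}^kf_{\tau'}-Q_\tau^kf_\tau=Q_{\tau'}^k(f_{\tau'}-f_\tau)+\sum_{i<k}Q_{\tau'}^{k-1-i}(Q_{\tau'}-Q_\tau)Q_\tau^if_\tau.
$$
All terms are centered, so Proposition 1 yields
$$
[Q^kf]\le Ce^{-ck}[f]+C\sum_{i<k}e^{-c(k-i)}|Q^if|_0. \tag{15}
$$
Together with (9), this gives $|Q^kf|_1\le C|f|_1$ once $s_0$ is small in terms of $k$. The constant does not depend on $k$.

*Step 2: a step with almost no loss of energy.* We claim that
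$$
\beta_k:=\limsup_{s_0\to0}\ \sup_{|f|_1\le1}|Q^kf|_0\longrightarrow0. \tag{16}
$$
Otherwise there are $\delta>0$, integers $k_j\to\infty$, values $s_0=s_j\to0$ and families $f_j$ with $|f_j|_1\le1$ and $|Q^{k_j}f_j|_0\ge\delta$. We may choose $s_j$ as small as we wish in terms of $k_j$.

For fixed $j$, put $p_i=Q^ip$ and $\rho_i=Q^if_j/p_i$. Expanding the square gives, for each $\tau$,
$$
\int\rho_i^2p_i-\int\rho_{i+1}^2p_{i+1}=\mathbb E\int(\rho_i-\rho_{i+1}\circ\Phi_{s,n_0})^2p_i. \tag{17}
$$
Also $\iint\rho_0^2p_0\,dx\,d\tau\le1$. Hence for some $i_j\in[k_j/3,2k_j/3]$, the integral of (17) over $\tau$ is at most $C/k_j$. Set
$$
g_j=Q^{i_j}f_j,\qquad u_j=\rho_{i_j},\qquad u_j'=\rho_{i_j+1}.
$$

By (5) and interior parabolic estimates, $S_t^*p\to(\int p)\pi$ locally uniformly. By Lemma 1 and our freedom to choose $s_j$, both $p_{i_j}$ and $p_{i_j+1}$ converge to this positive function locally uniformly in $(\tau,x)$. Proposition 1 gives $g_j\rightharpoonup0$, and hence $u_j\rightharpoonup0$.

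Lemma 4 now applies. Along a subsequence, the defect measure of $u_j$, and therefore that of $g_j$, is carried by $\{\eta=0\}$.

*Step 3: exclusion of the stepsize direction.* Step 1 gives $|g_j|_1\le C$. By Plancherel's theorem, for every $R$,
$$
\iint\frac{\langle\zeta_0\rangle^{2\vartheta}}{\langle\eta\rangle^{2\vartheta}}\,\big|\widehat{\chi_Rg_j}(\zeta_0,\eta)\big|^2\,d\zeta_0\,d\eta\le C_R.
$$
The defect measure of $\chi_Rg_j$ thus gives mass at most $C_Rr^{2\vartheta}$ to the cone $|\eta|<r|\zeta_0|$. Letting $r\to0$, it gives no mass to $\{\eta=0\}$. By Step 2 it vanishes, so $|\chi_Rg_j|_0\to0$ for every $R$.

Fix an integer $l$, and choose $R$ so that (10) applies to $Q^l$. Then (9) and (10) give
$$
|Q^{k_j}f_j|_0\le C|Q^lg_j|_0\le Ce^{-cl}+o(1).
$$
For large $l$ this contradicts the lower bound $\delta$, proving (16).

*Step 4: iteration.* By (15) and (16), there is a fixed $k$ such that $|Q^kf|_1\le\frac12|f|_1$ for all small $s_0$. Consequently
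$$
\int\sum_{l\ge0}2^l\|Q_\tau^{kl}f_\tau\|^2d\tau\le2|f|_1^2.
$$
Using (9) between consecutive multiples of $kn_0$ proves (14) for a small $c>0$.

If $U$ is non-separable, repeat the argument for a single stepsize, using only the norm $\|\cdot\|$. The last assertion of Lemma 4 gives $\|\chi_Rg_j\|\to0$ directly, so neither Step 1 nor the cone estimate is needed. ∎

### A.6 Completion of the proof

By Proposition 1, $P^n\pi$ converges in $\|\cdot\|_{-\vartheta,m}$. Its limit $\mu_\epsilon$ is nonnegative, has mass one and is stationary. The same proposition shows that $P^n\nu\to\mu_\epsilon$ for every function $\nu$ of integral one with $\|\nu\|<\infty$. Probability densities of finite norm are dense in $L^1$ among all probability densities, and $P$ contracts $L^1$. This proves part 1.

In the norm $\|\cdot\|_{-\vartheta,m}$ we have
$$
\mu_\epsilon-\pi^{(N)}=\sum_{n\ge0}P^nr_N,\qquad
P^k\nu-\mu_\epsilon=P^k(\nu-\pi)-\sum_{n\ge k}P^nr_0. \tag{18}
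$$
Choose a smooth function $\phi(\tau)$ supported in $[-1,1]$ and equal to 1 on $[-\frac12,\frac12]$. By (7),
$$
|\phi r_N|_1\le C_Ns_0^{N+3},\qquad|\phi(\nu-\pi)|_1\le C\|\nu-\pi\|.
$$
Apply (14) to these families. For almost every $|\tau|\le\frac12$, the series in (18) converge in $\|\cdot\|$, and summation costs a factor $Cs^{-2}$. We obtain (3) with $\int_{-1/2}^{1/2}D^2\,d\tau\le C$, uniformly in $s_0$. Covering $(0,t)$ by these geometric windows proves part 3.

In particular, $D$ is finite almost everywhere. Apply part 3 to a countable $L^1$-dense family of smooth compactly supported densities, and use $L^1$ contraction. This proves part 2. Part 4 follows from (18) and the second assertion of Proposition 2. ∎

## Appendix B. Proofs of Corollaries 1 and 2

Under Assumption 1, let $\mathcal E$ be the set of stepsizes for which
$$
\|\mu_\epsilon-\pi-\epsilon^{1/2}\pi_1-\epsilon\pi_2\|>(1+\|\pi_3\|)\,\epsilon^{3/2}.
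$$
Fix $N\ge3$. For small $\epsilon\in\mathcal E$, inequality (3) forces $D(\epsilon)\ge\frac12\epsilon^{1-N/2}$. Chebyshev's inequality gives $|\mathcal E\cap(0,t)|=O(t^{N-1})$, so $\mathcal E$ is thin. If $D$ is constant, $\mathcal E$ contains no sufficiently small stepsize.

*Proof of Corollary 1.* Assumption 1 holds with $b=\sqrt2\,\xi$, $a_\omega=-\nabla\ell_\omega$ and $U=L$. It remains to identify the first nonzero correction. Since $\xi$ is centered and independent of $\omega$, the terms of order $s^3$ give
$$
\mathcal L^*\pi_1=\frac{\sqrt2}{3}\sum_{i,j,k}\mathbb E[\xi^i\xi^j\xi^k]\,\partial_i\partial_j\partial_k\pi.
$$
The Fourier transform of the right side is a nonzero constant times $\mathbb E(\xi\cdot\eta)^3\,\widehat\pi(\eta)$. Since $\widehat\pi(0)=1$, we have $\pi_1=0$ exactly when $\mathbb E\xi^{\otimes3}=0$.

Next,
$$
\mathbb E|F(x)|^2-|x|^2=2s^2(d-x\cdot\nabla L)+s^4\,\mathbb E|\nabla\ell_\omega|^2.
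$$
Its integral against $\pi^{(2)}$ equals $\int|x|^2r_2=O(s^5)$. The coefficient of $s^4$ gives
$$
\int(x\cdot\nabla L)\,\pi_2=\frac12\int\mathbb E|\nabla\ell_\omega|^2\,\pi>0,
$$
so $\pi_2\ne0$. The corollary follows with $\kappa=\frac12\|\pi_1\|_{L^1}$ in the first case and $\kappa=\frac12\|\pi_2\|_{L^1}$ in the second. ∎

*Proof of Corollary 2.* The rescaled iteration is (1) with
$$
b_\omega=-\nabla\ell_\omega(\theta_*),\qquad a_\omega(s,x)=-\int_0^1\nabla^2\ell_\omega(\theta_*+rsx)\,x\,dr.
$$
Here $D_xa_\omega=-\nabla^2\ell_\omega(\theta_*+sx)$ and $s\partial_sa_\omega=(D_xa_\omega)x-a_\omega$. These identities and the strong convexity of $L$ verify Assumption 1 with $U=x^\top Hx/2$. Finally, $\mathbb E|F(x)-F(y)|^2\le(1-c\epsilon)|x-y|^2$ for small $\epsilon$, so the stationary law is unique. Total variation is unchanged by rescaling. ∎
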